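\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\op}[1]{\operatorname{#1}}
\newcommand{\inner}[2]{\langle #1,#2 \rangle}

\begin{document}

\title[Sharp global rates for TNNMG methods]{Sharp Global Convergence Rates for
Truncated Nonsmooth Newton Multigrid Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gr\"aser and Sander proved that the Truncated Nonsmooth Newton Multigrid (TNNMG)
method converges globally. Their theorem gives no rate, and it draws no benefit from the
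Newton correction. We prove a global rate that does. It is governed by one condition
number, which depends on where the nonsmooth terms act but not on what they are, and a
matching lower bound shows that this number is the right one. With one truncated
$V$-cycle per iteration and any feasible initial iterate, the energy error contracts by
$1-ch^{3/2}$ for contact and friction problems, and by a mesh-independent factor for
plasticity with hardening. Nonsmooth terms other than simple constraints require a
blockwise test in the projection step. We also obtain asymptotic multigrid rates for
problems without strict complementarity.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about the minimization of functionals
\begin{equation}\label{eq:J}
 \Jcal=\Jcal_0+\varphi,\qquad \varphi(v)=\sum_{k\in S}\varphi_k(v_k),
\end{equation}
on $\R^n=\prod_{k=1}^M\R^{N_k}$. Here $\Jcal_0$ is smooth, $S$ is the set of blocks that
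carry a nonsmooth term, and the $\varphi_k$ are convex and may take the value $\infty$.
Finite element models of obstacles, contact, friction, and plasticity have this form.
We write $h$ for their mesh size.

The Truncated Nonsmooth Newton Multigrid (TNNMG) method \cite{GK,GS} treats such problems
by a nonlinear Gau\ss--Seidel sweep, an inexact Newton step on a subspace where $\Jcal$ is
locally smooth, a projection, and a line search. The main theorem of Gr\"aser and Sander
\cite[Theorem~4.1]{GS} says that all accumulation points are stationary. It assumes that
$\Jcal$ is continuous on its domain, that the local problems have unique solutions, and
that the local solvers satisfy monotonicity, continuity, and stability conditions.
The same theorem underlies the later analysis of phase-field fracture in \cite{GKS}.
All it asks of the Newton correction is not to increase the energy. It therefore cannot
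explain the speed seen in computations, for instance in plasticity \cite{Sander}.

The rates that we know of are of three kinds. For nondegenerate obstacle problems,
truncated multigrid methods eventually become linear iterations, which gives asymptotic
rates \cite{Kornhuber,GK}. Global estimates for block coordinate descent \cite{HWRL} apply
to the smoother, and they give contraction factors no better than $1-ch^2$ for elliptic
problems. Finally, there are global rates for corrections in a \emph{fixed} family of
subspaces, e.g., for plasticity \cite{Carstensen}, for contact \cite{Schoeberl}, and for
standard monotone multigrid \cite{Badea}. For quadratic $\Jcal_0$, Park \cite{Park} has
recently characterized the worst-case contraction factor of successive subspace
corrections. These global results do not cover a Newton step on a changing subspace that
is followed by a projection. That such steps can be sensitive to the mesh is documented
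for active-set methods in \cite{PH}.

We show that every TNNMG iteration satisfies
\begin{equation}\label{eq:intro}
 \Jcal(u^\nu)-\Jcal(u^{\nu+1})\ \ge\ \frac{c}{\Theta}\,\Delta_A(u^{\nu+\frac12}),
\end{equation}
where $\Delta_A$ measures the failure of stationarity in the energy norm. The number
$\Theta$ is determined by that norm and by the set $S$. It does not depend on the
$\varphi_k$, the active set, or the iterate. Its size in the standard situations is
\begin{center}
\medskip
\begin{tabular}{lll}
 nonsmooth terms act on & typical problem & $\Theta$\\ \hline
 all nodes & obstacle & $h^{-2}$\\
 boundary nodes & contact, friction & $h^{-3/2}$\\
 variables without derivatives & plasticity & $1$
\end{tabular}
\medskip
\end{center}
Inequality \eqref{eq:intro} yields stationarity with a rate for nonconvex problems,
an $O(\Theta/\nu)$ bound for convex ones, and the contraction factor $1-c/\Theta$ under
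quadratic growth. Unique local minimizers are not needed, nor is continuity of $\Jcal$
or of the local solvers. We prove that the order $1/\Theta$ cannot be improved.
We also show that, asymptotically, only those blocks matter whose state the method
never identifies.

The difficulty is that the projected Newton direction need not be a descent direction.
However, the projection changes only blocks in $S$, and there the gradient is
controlled by the energy that the smoother has just gained. So either the smoother or
the line search makes progress. Moreover, the linear solver only has to be efficient
relative to the vectors that vanish on $S$. We verify this for the truncated $V$-cycle
with arbitrary active sets.

A rate needs quantitative hypotheses, which \cite[Theorem~4.1]{GS} does not have.
We use the form \eqref{eq:J}, a Lipschitz continuous $\Jcal_0'$, and substeps that realize a
fixed fraction of the possible progress. For obstacle, contact, and simplex constraints
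the projection is that of \cite{GS}. For general $\varphi_k$ we refine it by a blockwise
test, without which \eqref{eq:intro} is false (Remark~\ref{rem:kinks}).

\bigskip

Chapter~\ref{sec:setting} defines $\Theta$, and Chapter~\ref{sec:method} states the method.
The main theorem is proved in Chapter~\ref{sec:rates}. Its hypotheses are verified for
smoothers in Chapter~\ref{sec:smoothers} and for linear solvers in Chapter~\ref{sec:linear}.
Chapter~\ref{sec:newton} contains the lower bound and the asymptotic rates. The appendix
computes $\Theta$ for boundary terms.

\section{Condition numbers of block-separable functionals}
\label{sec:setting}

Let $\Jcal$ be coercive and of the form \eqref{eq:J}, with $S\neq\emptyset$ and with convex,
proper, lower semi-continuous $\varphi_k:\R^{N_k}\to\R\cup\{\infty\}$. We set $\varphi_k=0$ for
$k\notin S$. Write $|\cdot|$ for the Euclidean norm and $\|v\|_X^2=\inner{Xv}{v}$.
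We fix a symmetric positive definite matrix $A$, scaled such that
\begin{equation}\label{eq:lip}
 \|\Jcal_0'(u)-\Jcal_0'(v)\|_{A^{-1}}\le\|u-v\|_A\qquad\forall u,v\in\R^n,
\end{equation}
and a matrix $D=\op{diag}(d_1I,\dots,d_MI)$ with $A\le D$. Then \eqref{eq:lip} also holds with
$D$ in place of $A$. In applications $D$ is comparable to the block diagonal of $A$.

Let $v_S$ be the vector that equals $v$ on the blocks in $S$ and vanishes elsewhere. Set
\[
 U=\{v\in\R^n : v_S=0\},\qquad
 \|r\|_{U'}=\max\{\inner rw : w\in U,\ \|w\|_A\le1\}.
\]

\begin{definition}
The \emph{condition numbers} of $(A,D,S)$ are
\[
 \kappa=\max_{v\ne0}\frac{\|v_S\|_D^2}{\|v\|_A^2},\qquad
 \Theta=\max_{v\neq0}\,\min_{w\in U}\frac{\kappa\|w\|_A^2+\|v-w\|_D^2}{\|v\|_A^2}.
\]
\end{definition}

They should be compared with $\bar\kappa=\max_{v\ne0}\|v\|_D^2/\|v\|_A^2$, which governs the
smoother alone.

\begin{lemma}\label{lem:theta}
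We have $1\le\kappa\le\Theta\le\min\{5\kappa^2,\bar\kappa\}$ and
\begin{equation}\label{eq:dual}
 \Theta=\max_{r\neq0}\frac{\|r\|_{A^{-1}}^2}{\|r\|_{D^{-1}}^2+\kappa^{-1}\|r\|_{U'}^2}.
\end{equation}
\end{lemma}

\begin{proof}
Vectors with $v=v_S$ show $\kappa\ge1$, and $\|v-w\|_D\ge\|v_S\|_D$ shows $\Theta\ge\kappa$.
The choice $w=0$ gives $\Theta\le\bar\kappa$. For $w=v-v_S$ we have
$\|w\|_A\le\|v\|_A+\|v_S\|_D\le2\sqrt\kappa\,\|v\|_A$, whence $\Theta\le5\kappa^2$.
The function $v\mapsto\frac12\min_{w\in U}(\kappa\|w\|_A^2+\|v-w\|_D^2)$ is an infimal
convolution. Its conjugate is therefore half the denominator in \eqref{eq:dual}.
Since conjugation reverses inequalities, \eqref{eq:dual} follows.
\end{proof}

In the examples, $\Omega$ is a polyhedral Lipschitz domain in two or three dimensions with
shape-regular, quasi-uniform simplicial meshes. We use scalar or vector-valued linear
elements with one block per node, and allow homogeneous Dirichlet conditions on a fixed
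union of boundary faces. The symbols $\lesssim$ and $\simeq$ hide constants independent of $h$.

\begin{example}\label{ex:volume}
Let $\|v\|_A\simeq\|v\|_{H^1(\Omega)}$ and $\|v\|_D\simeq h^{-1}\|v\|_{L^2(\Omega)}$, and let $S$
contain all nodes, as in obstacle problems. Then $\Theta=\kappa=\bar\kappa\simeq h^{-2}$.
\end{example}

\begin{example}\label{ex:boundary}
With the same norms, let $S$ consist of the nodes on a fixed nonempty union $\Gamma$ of closed
non-Dirichlet boundary faces. This covers Signorini contact and Tresca friction in linear
elasticity. Lemma~\ref{lem:boundary} shows that $\kappa\simeq h^{-1}$ and $\Theta\simeq h^{-3/2}$.
\end{example}

\begin{example}\label{ex:plasticity}
In primal plasticity with linear kinematic hardening, $v=(\mathbf u,\mathbf p)$ consists of a
displacement and an elementwise constant plastic strain. The functional $\Jcal_0$ is quadratic,
and its Hessian $A$ satisfies
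$\|v\|_A^2\simeq\|\mathbf u\|_{H^1}^2+\|\mathbf p\|_{L^2}^2$ \cite{HanReddy}. We take
$\|v\|_D^2\simeq h^{-2}\|\mathbf u\|_{L^2}^2+\|\mathbf p\|_{L^2}^2$. The dissipation acts only
on the blocks of $\mathbf p$. Hence $\kappa\simeq\Theta\simeq1$, although $\bar\kappa\simeq h^{-2}$.
\end{example}

\section{The TNNMG iteration}
\label{sec:method}

Given $u^\nu\in\op{dom}\Jcal$, one iteration has the following four steps. We omit the index
$\nu$ on intermediate quantities.

\begin{enumerate}
\item \emph{Smoothing.} Compute $y=u^{\nu+\frac12}$ with $\Jcal(y)\le\Jcal(u^\nu)$.

\item \emph{Truncated linear correction.} Choose $W=\prod_kW_k$ with subspaces
$W_k\subset\R^{N_k}$ such that $\varphi_k(y_k+\cdot)|_{W_k}$ is $C^2$ near $0$, and with
$W_k=\R^{N_k}$ for $k\notin S$. Let $\xi_k\in W_k$ and $B_k$ be the gradient and the Hessian
of this restriction at $0$. With the Euclidean projection $\Pi_W$ onto $W$, put
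\[
 g=\Pi_W\Jcal_0'(y)+\xi,\qquad H=H_0+\op{diag}(B_k),
\]
and compute an approximate minimizer $v\in W$ of
\[
 Q(v)=\inner gv+\tfrac12\inner{Hv}v .
\]

\item \emph{Projection.} Let $\tilde v_k$ be the Euclidean projection of $v_k$ onto
$Z_k=\{s\in W_k:\beta_k(s)\le b_k\}$, where
\begin{align*}
 \beta_k(s)&=\varphi_k(y_k+s)-\varphi_k(y_k)-\inner{\xi_k}s,\\
 b_k&=\tfrac12\inner{B_kv_k}{v_k}+\tfrac1{2M}\inner{H_0v}v .
\end{align*}

\item \emph{Damping.} Choose $\rho_\nu\ge0$ and set $u^{\nu+1}=y+\rho_\nu\tilde v$.
\end{enumerate}

The symmetric matrix $H_0$ may change with $\nu$. It is required to satisfy
\begin{equation}\label{eq:H0}
 \mu_0A\le H_0\le A
\end{equation}
for a fixed $\mu_0>0$. For uniformly convex $\Jcal_0$ one takes its (generalized) Hessian at $y$,
and otherwise a positive definite substitute.

The set $Z_k$ is closed, convex, and contains $0$. Of Step~3 we use only that
\begin{equation}\label{eq:proj}
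 \tilde v_k\in Z_k,\qquad|\tilde v_k-v_k|\le|v_k|,\qquad
 \tilde v_k=v_k\ \text{ if }v_k\in Z_k.
\end{equation}
One may therefore simply set $\tilde v_k=0$ whenever $v_k\notin Z_k$, at the price of one
more evaluation of $\varphi_k$. In any case $\tilde v_k=v_k$ for $k\notin S$.

In \cite{GS}, $v$ is projected onto $\op{dom}\Jcal-y$. If $\varphi_k$ is the indicator of a set
$K_k$, then $Z_k=W_k\cap(K_k-y_k)$. The two rules then agree whenever the projection onto
$K_k-y_k$ maps $W_k$ into itself. This is clear if $W_k$ is $\{0\}$ or $\R^{N_k}$, and for
boxes and half-spaces with the maximal $W_k$. It also holds for the Gibbs simplex with the
maximal $W_k$: a vector $x$ with $\sum_i x_i=1$ is projected to $(\max\{x_i-t,0\})_i$ with
$t\ge0$, so zero components stay zero. For the scalar absolute value, Step~3 is the orthant
projection of Andrew and Gao \cite{AG}.

\begin{remark}\label{rem:kinks}
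For kinks inside the domain, projecting onto the domain is not enough. Append to any problem
two scalar unknowns $a,b$, not coupled to the others, with the energy
$\sigma(a^2+ab+b^2)+\eta^{-1}\max\{0,1-\eta-a\}$. An exact sweep maps $(1,-2)$ to
$(1,-\frac12)$, and the Newton direction is $(-1,\frac12)$. The kink forces $\rho_\nu=O(\eta)$.
As $\sigma,\eta\to0$, the whole iteration gains no more than the smoother does on the original
problem, however small $\Theta$ is.
\end{remark}

\section{Global convergence rates}
\label{sec:rates}

For $y\in\op{dom}\Jcal$ and $X\in\{A,D\}$ define
\begin{align*}
 m(x)&=\inner{\Jcal_0'(y)}x+\varphi(y+x)-\varphi(y),\\
 \Delta_X(y)&=-\min_{x\in\R^n}\bigl[m(x)+\tfrac12\|x\|_X^2\bigr]\ge0 .
\end{align*}
This measure of stationarity is familiar from proximal gradient methods \cite{KNS}. It vanishes
exactly if $y$ is \emph{critical}, i.e., if $-\Jcal_0'(y)\in\partial\varphi(y)$. If $\Jcal_0$ is
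convex in each block, critical points minimize $\Jcal$ in each block, which is stationarity in the
sense of \cite{GS}. We will often use that $m(tx)\le t\,m(x)$ for $t\in[0,1]$.

Let $\gamma=-Q(v)$ be the gain predicted by the linear correction, and let
$e_\nu=\Jcal(u^\nu)-\min\Jcal$.

\begin{theorem}\label{thm:main}
Let $\Jcal$ be as in Chapter~\ref{sec:setting}, and let $u^0\in\op{dom}\Jcal$. Assume that there are
$C_1,C_2,C_3\ge1$ such that every iteration has the following properties.
\begin{enumerate}
\item[(A1)] Smoothing: Both $\Delta_D(y)$ and $\|g_S\|_{D^{-1}}^2$ are at most
 $C_1[\Jcal(u^\nu)-\Jcal(y)]$.
\item[(A2)] Scaling: $\|v\|_A^2\le C_2\gamma$.
\item[(A3)] Efficiency on $U$: $\inner gw^2\le C_3\gamma\inner{Hw}w$ for all $w\in U$.
\item[(A4)] Damping: $\Jcal(y)-\Jcal(y+\rho\tilde v)\le C_1[\Jcal(y)-\Jcal(u^{\nu+1})]$
 for all $\rho\in[0,1]$.
\end{enumerate}
Then, with $K=17C_1C_2C_3$,
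\begin{equation}\label{eq:main}
 \Delta_A(u^{\nu+\frac12})\le K\Theta\,(e_\nu-e_{\nu+1})\qquad\forall\nu\ge0.
\end{equation}
Moreover, the following holds.
\begin{enumerate}
\item[(a)] We have $\sum_\nu\Delta_A(u^{\nu+\frac12})\le K\Theta e_0$, and all accumulation
 points of $(u^{\nu+\frac12})$ are critical.
\item[(b)] Let $\Jcal_0$ be convex. Let $R\ge\sqrt{e_0}$ bound the $A$-distance from any point of
 $\{\Jcal\le\Jcal(u^0)\}$ to the set $X^*$ of minimizers. Then
 \[
  e_\nu\le\frac{4K\Theta R^2}{\nu}\qquad\forall\nu\ge1.
 \]
\item[(c)] If, in addition, $\Jcal-\min\Jcal\ge\frac\mu2\op{dist}_A(\cdot,X^*)^2$ on that
 sublevel set for some $\mu\in(0,1]$, then
 \[
  e_{\nu+1}\le\Bigl(1+\frac{\mu}{4K\Theta}\Bigr)^{-1}e_\nu\qquad\forall\nu\ge0.
 \]
\end{enumerate}
\end{theorem}

The proof rests on the next lemma, which says how much of the predicted gain survives the
projection.

\begin{lemma}\label{lem:gain}
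Assume \textup{(A1)}, \textup{(A2)}, and \textup{(A4)}. If $\|\tilde v-v\|_D^2\le\tau\|v\|_A^2$
for some $\tau\ge1$, then
\[
 \gamma\le32\,C_1C_2\,\tau\,(e_\nu-e_{\nu+1}).
\]
The choice $\tau=\kappa$ is always possible.
\end{lemma}

\begin{proof}
By \eqref{eq:proj}, the vector $\tilde v-v$ vanishes outside $S$ and satisfies
$\|\tilde v-v\|_D\le\|v_S\|_D$. This proves the last claim.

Put $\delta=\Jcal(u^\nu)-\Jcal(y)$ and $\delta'=\Jcal(y)-\Jcal(u^{\nu+1})$. Taking $\rho=0$ in (A4)
shows $\delta'\ge0$. Since $\tilde v\in W$ and $\sum_kb_k=\frac12\inner{Hv}v$, we have
\[
 m(\tilde v)=\inner g{\tilde v}+\sum_k\beta_k(\tilde v_k)
 \le Q(v)+\inner{g_S}{\tilde v-v}
 \le-\gamma+\sqrt{C_1\delta}\,\sqrt{\tau C_2\gamma}.
\]
If $\gamma\le4C_1C_2\tau\delta$, we are done. Otherwise $m(\tilde v)\le-\gamma/2$. Furthermore,
\[
 \|\tilde v\|_A^2\le\bigl(\|v\|_A+\|\tilde v-v\|_D\bigr)^2\le4\tau C_2\gamma.
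\]
For $\rho\in[0,1]$ it follows from \eqref{eq:lip} that
\[
 \Jcal(y+\rho\tilde v)-\Jcal(y)\le m(\rho\tilde v)+\frac{\rho^2}2\|\tilde v\|_A^2
 \le-\frac{\rho\gamma}2+2\rho^2\tau C_2\gamma .
\]
For $\rho=1/(8\tau C_2)$ the right-hand side equals $-\gamma/(32\tau C_2)$. By (A4) we get
$\gamma\le32C_1C_2\tau\delta'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $x\in\R^n$, and write $x=w+z$ with $w\in U$ and
$\kappa\|w\|_A^2+\|z\|_D^2\le\Theta\|x\|_A^2$. Set $t=1/\Theta\le1$. As $\varphi$ is invariant under
translations by $U\subset W$, we have
\[
 t\,m(x)\ge m(tx)=t\inner gw+m(tz).
\]
On $U$ we have $\inner{Hw}w=\inner{H_0w}w\le\|w\|_A^2$. Thus (A3), Young's inequality, and the
definition of $\Delta_D$ give
\begin{align*}
 t\,m(x)&\ge-\frac{C_3\gamma}{2\kappa}-\frac{t^2\kappa}2\|w\|_A^2-\Delta_D(y)-\frac{t^2}2\|z\|_D^2\\
 &\ge-\frac{C_3\gamma}{2\kappa}-\Delta_D(y)-\frac t2\|x\|_A^2 .
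\end{align*}
Since $x$ is arbitrary,
\[
 \Delta_A(y)\le\Theta\Bigl(\Delta_D(y)+\frac{C_3\gamma}{2\kappa}\Bigr).
\]
Now (A1) and Lemma~\ref{lem:gain} with $\tau=\kappa$ prove \eqref{eq:main}.

(a) The bound follows by summation. For every $z\in\op{dom}\varphi$,
\[
 \varphi(y)\le\varphi(z)+\inner{\Jcal_0'(y)}{z-y}+\tfrac12\|z-y\|_A^2+\Delta_A(y).
\]
Let $y=u^{\nu+\frac12}$ tend to $\bar u$ along a subsequence. The last term tends to zero, so lower
semi-continuity gives $\varphi(\bar u)<\infty$ and $\Delta_A(\bar u)=0$.

(b) Let $e=\Jcal(y)-\min\Jcal\in[e_{\nu+1},e_\nu]$. We may assume $e_{\nu+1}>0$. Let $y+x$ be the
point of $X^*$ nearest to $y$. Convexity of $\Jcal_0$ gives $m(x)\le-e$, and hence
\begin{equation}\label{eq:gap}
 \Delta_A(y)\ge te-\frac{t^2}2\|x\|_A^2\qquad\forall t\in[0,1].
\end{equation}
With $t=e/R^2$ and $a=2K\Theta R^2\ge e_0$ we obtain $e_\nu-e_{\nu+1}\ge e_{\nu+1}^2/a$. If
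$e_{\nu+1}\ge e_\nu/2$, this implies $e_{\nu+1}^{-1}-e_\nu^{-1}\ge1/(2a)$. In the other case the same
difference is at least $e_\nu^{-1}\ge1/a$. Summation gives $e_\nu\le2a/\nu$.

(c) Here $\|x\|_A^2\le2e/\mu$. Taking $t=\mu/2$ in \eqref{eq:gap} gives
$\Delta_A(y)\ge\mu e_{\nu+1}/4$, and \eqref{eq:main} yields the claim.
\end{proof}

\begin{remark}
If the correction is only known to be monotone, as in \cite{GS}, take $w=0$ and $t=1/\bar\kappa$ in the
proof. Then only the bound on $\Delta_D$ in \textup{(A1)} is used, and all conclusions hold with
$C_1\bar\kappa$ in place of $K\Theta$. If, on the other hand, $\tilde v=v$, one can use $\tau=1$, $w=v-v_S$
in the definition of $\Theta$, and the weight $1$ instead of $\kappa$. This replaces $\Theta$ by $5\kappa$.
For $W=U$ it is an estimate of the classical subspace correction type \cite{Carstensen,Park}. The ratio
$\Theta/\kappa$ is thus the worst-case cost of the projection.
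\end{remark}

\section{Local solvers}
\label{sec:smoothers}

We verify (A1) for a sweep $u^\nu=w^0,w^1,\dots,w^M=y$ in which step $k$ changes only block $k$.
Let $V_k$ be the subspace of that block, and put $\delta_k=\Jcal(w^{k-1})-\Jcal(w^k)$ and
$\delta=\sum_k\delta_k$. Assume that each partial gradient $\partial_k\Jcal_0$ depends on at most
$p\ge1$ blocks. In the examples $p$ is bounded independently of $h$. Set
$G^j=\Jcal_0'(w^j)-\Jcal_0'(w^{j-1})$. For each $k$, at most $p$ of the blocks $G^1_k,\dots,G^M_k$ are
nonzero, so
\begin{equation}\label{eq:sparse}
 \sum_kd_k^{-1}\Bigl(\sum_j|G^j_k|\Bigr)^2\le p\sum_j\|G^j\|_{D^{-1}}^2 .
\end{equation}
We also note that any $r\in\Jcal_0'(y)+\partial\varphi(y)$ satisfies $g=\Pi_Wr$ and
$m\ge\inner r\cdot$. Therefore
\begin{equation}\label{eq:residual}
 \|g\|_{D^{-1}}\le\|r\|_{D^{-1}},\qquad\Delta_D(y)\le\tfrac12\|r\|_{D^{-1}}^2 .
\end{equation}

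\subsection{Exact and inexact minimization}

Let $\hat w^k$ be any minimizer of $\Jcal$ on $w^{k-1}+V_k$. We use the sufficient descent condition of
\cite[Lemma~5.3]{GS},
\begin{equation}\label{eq:descent}
 \delta_k\ge\varepsilon\bigl[\Jcal(w^{k-1})-\Jcal(\hat w^k)\bigr],\qquad0<\varepsilon\le1 .
\end{equation}
To do without unique minimizers we estimate changes of the gradient instead of step lengths, as is done
for exact minimization in \cite{HWRL}.

\begin{lemma}\label{lem:inexact}
Assume \eqref{eq:descent}. Suppose that $\Jcal_0$ is convex, in which case we set $\alpha=1$, or that
$\Jcal_0-\frac\alpha2\|\cdot\|_D^2$ is convex in each block for some $\alpha\in(0,1]$. Then
$\Delta_D(y)\le10p\,\delta/(\alpha\varepsilon)$. If $\varepsilon=1$, then also
$\|g\|_{D^{-1}}^2\le8p\,\delta/\alpha$.
\end{lemma}

\begin{proof}
For $w\in\{w^{k-1},w^k\}$ we have
\begin{align*}
 \frac\alpha2\|\Jcal_0'(w)-\Jcal_0'(\hat w^k)\|_{D^{-1}}^2
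 &\le\Jcal_0(w)-\Jcal_0(\hat w^k)-\inner{\Jcal_0'(\hat w^k)}{w-\hat w^k}\\
 &\le\Jcal(w)-\Jcal(\hat w^k)\le\delta_k/\varepsilon .
\end{align*}
In the convex case the first inequality is the standard one for functions with Lipschitz gradient
\cite[Theorem~2.1.5]{Nesterov}. In the other case its right-hand side is at least
$\frac\alpha2\|w-\hat w^k\|_D^2$, and we apply \eqref{eq:lip}. The second inequality is the optimality
condition for $\hat w^k$. It follows that $\|G^k\|_{D^{-1}}^2\le8\delta_k/(\alpha\varepsilon)$. Put
\[
 r_k=\partial_k\Jcal_0(y)-\partial_k\Jcal_0(w^k)=\sum_{j>k}G^j_k .
\]
Then $\|r\|_{D^{-1}}^2\le8p\,\delta/(\alpha\varepsilon)$ by \eqref{eq:sparse}. For $s\in V_k$,
\begin{align*}
 -\frac{\delta_k}\varepsilon\le\Jcal(w^k+\tfrac s2)-\Jcal(w^k)
 &\le m(\tfrac s2)-\tfrac12\inner{r}s+\frac{d_k}8|s|^2\\
 &\le\frac12\Bigl(m(s)+\frac{d_k}2|s|^2+\frac{|r_k|^2}{d_k}\Bigr).
\end{align*}
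Since $m$ is a sum over the blocks, we get $\Delta_D(y)\le2\delta/\varepsilon+\|r\|_{D^{-1}}^2$, which is the
first claim. If $\varepsilon=1$, then $r\in\Jcal_0'(y)+\partial\varphi(y)$, and \eqref{eq:residual} applies.
\end{proof}

Exact local solvers thus give (A1) for every choice of $W$. For $\varepsilon<1$ the bound on $g_S$ is a
computable condition on $W$. It can always be met by truncating further blocks of $S$, because
$W_k=\{0\}$ implies $g_k=0$.

\subsection{Quadratic models}

The simplest dominating model of \cite[Section~5.3]{GS} needs no convexity of $\Jcal_0$ at all.

\begin{lemma}\label{lem:model}
Let each $s_k=y_k-u^\nu_k$ minimize
\[
 s\mapsto\inner{\partial_k\Jcal_0(w^{k-1})}s+\frac{d_k}2|s|^2+\varphi_k(u^\nu_k+s).
\]
Then \textup{(A1)} holds with $C_1=8p$ for every choice of $W$.
\end{lemma}

\begin{proof}
Strong convexity of the model and \eqref{eq:lip} give $\delta_k\ge\frac{d_k}2|s_k|^2$ and
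$\|G^k\|_{D^{-1}}^2\le d_k|s_k|^2$. By optimality, the vector with blocks
$r_k=\sum_{j\ge k}G^j_k-d_ks_k$ lies in $\Jcal_0'(y)+\partial\varphi(y)$. From \eqref{eq:sparse} we get
$\|r\|_{D^{-1}}^2\le(2p+2)\|y-u^\nu\|_D^2\le8p\,\delta$. Now use \eqref{eq:residual}.
\end{proof}

For the smoothers of this chapter, accumulation points of $(u^\nu)$ are critical as well. If $\Jcal_0$ is
convex, this follows from Theorem~\ref{thm:main}(b). In the other cases the two proofs show that
$u^{\nu+\frac12}-u^\nu\to0$.

\section{Worst-case and asymptotic behavior of the Newton correction}
\label{sec:newton}

\subsection{A matching lower bound}

By the \emph{exact} method we mean TNNMG with exact block minimization, the maximal space $W$, the exact
Newton correction, and exact line search. In the following construction Step~3 coincides with the
projection of \cite{GS}. We use two uncoupled copies of $(A,D,S)$; doubling changes neither $\kappa$ nor
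$\Theta$.

\begin{theorem}\label{thm:lower}
Let $D_A$ be the block diagonal of $A$, and assume $D\le\omega D_A$. There is a constant $C$, depending only on
$\omega$, with the following property. For $\Jcal_0(x,x')=\frac12\|x\|_A^2+\frac12\|x'\|_A^2$ there are nonsmooth
terms on the two copies of $S$ and an initial iterate for which the exact method gives
\[
 e_1\ge\Bigl(1-\frac C\Theta\Bigr)e_0,\qquad e_0>0 .
\]
Each nonzero term is a multiple of a shifted Euclidean norm or the indicator of a ball. With a single copy,
the same holds with $\kappa$ in place of $\Theta$.
\end{theorem}

\begin{proof}
All constants depend only on $\omega$. Consider first a sweep $x\mapsto x+s$ for $\frac12\|\cdot\|_A^2$, where
$\|Ax\|_{D^{-1}}\le1$. With the strictly lower block triangle $L_A$ of $A$ we have $(D_A+L_A)s=-Ax$. Hence
\[
 \tfrac12\|s\|_{D_A}^2+\tfrac12\|s\|_A^2=-\inner{Ax}s\le\|s\|_D\le\sqrt\omega\,\|s\|_{D_A}.
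\]
So $\|s\|_A\le\|s\|_D\le2\omega$, and the sweep gains the energy $\frac12\|s\|_{D_A}^2\le2\omega$. Below, $\eta>0$ is
chosen sufficiently small after all other data.

\emph{First copy.} By \eqref{eq:dual} there is an $x$ with
\[
 \|x\|_A^2=\Theta,\qquad\|Ax\|_{D^{-1}}\le1,\qquad\|Ax\|_{U'}^2\le\kappa .
\]
Start at $x$, let $y=x+s$ as above, and set $\varphi_k=\eta|\cdot-y_k|$ for $k\in S$. These terms do not change the
result of the sweep, and they add $O(1)$ to its gain. On this copy $W=U$ and $\tilde v=v$, and
\begin{equation}\label{eq:slope1}
 -\inner{Ay}v=\|v\|_A^2=\|Ay\|_{U'}^2\le\bigl(\|Ax\|_{U'}+2\omega\bigr)^2=O(\kappa).
\end{equation}
Replacing $x$ by $0$ shows $e_0\ge\Theta/2-\eta\sum_k|y_k|\ge\Theta/4$. It remains to choose the second copy such
that its sweep and the line search gain only $O(1)$. If $\kappa$ is bounded by a constant $\kappa_0$, take
$x'=0$ and no nonsmooth terms. The line search then gains $\frac12\|v\|_A^2=O(1)$.

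\emph{Second copy.} Let $\kappa>\kappa_0$, with $\kappa_0$ large. Let $x'$ attain the maximum that defines $\kappa$,
scaled to $\|x'\|_A^2=\kappa$. Then $Dx'_S=\kappa Ax'$, so $\|x'_S\|_D=\kappa$ and $\|Ax'\|_{D^{-1}}=1$. The sweep
produces $y'=x'+s'$ with
\[
 \|y'\|_A^2=O(\kappa),\qquad\|y'_S\|_D=\kappa+O(1),\qquad\|Ay'\|_{D^{-1}}=O(1).
\]
The average of $\|y'-y'_{S'}\|_A^2$ over all subsets $S'\subset S$ equals
$\|y'-\frac12y'_S\|_A^2+\frac14\|y'_S\|_{D_A}^2$. We can thus fix $S'$ with
\[
 \|y'-y'_{S'}\|_A\ge\frac{\|y'_S\|_D}{2\sqrt\omega}.
\]
Constrain each block $k\in S'$ to the closed ball of radius $|s_k'|+\eta$ around $y'_k$. Then $x'$ is feasible, the
sweep is unchanged, and nothing is truncated. The Newton correction is $-y'$, and its projection is
$\tilde v'=-y'+y'_{S'}+z$ with $\|z\|_D\le\|s'\|_D+1=O(1)$. Consequently $\|\tilde v'\|_A\ge c\kappa$ with $c>0$, and
\[
 |\inner{Ay'}{\tilde v'}|\le\|y'\|_A^2+\|Ay'\|_{D^{-1}}\bigl(\|y'_S\|_D+\|z\|_D\bigr)=O(\kappa).
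\]
Together with \eqref{eq:slope1}, this shows that the parabola $\rho\mapsto\Jcal_0(y+\rho v,y'+\rho\tilde v')$ has slope
$O(\kappa)$ at $0$ and second derivative at least $c^2\kappa^2$. The nonsmooth terms are minimal at $\rho=0$. So
the line search gains $O(1)$.

For the last claim, carry out the construction of the first copy with $x=x'$. Then $\|Ax\|_{U'}=0$, so the
iteration gains $O(1)$ by \eqref{eq:slope1}, while $e_0\ge\kappa/4$.
\end{proof}

For these problems Theorem~\ref{thm:main}(c) applies with $\mu=1$ and $K=O(p)$. Hence, for bounded $p$ and
$\omega$, the worst-case contraction factor of the doubled problem differs from $1$ by exactly the order
$1/\Theta$. In particular, the exponent $3/2$ in Example~\ref{ex:boundary} is sharp. Without doubling we obtain a
criterion: the exact method contracts uniformly in the mesh and in the nonsmooth terms if and only if
$\kappa$ stays bounded. Like the sharpness results in \cite{Park}, these statements concern the worst single
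iteration. They do not exclude faster convergence later on.

\subsection{Asymptotic rates for degenerate problems}

Assume now that $\Jcal_0-\frac\mu2\|\cdot\|_A^2$ is convex for some $\mu\in(0,1]$. Under the hypotheses of
Theorem~\ref{thm:main}, both $u^\nu$ and $u^{\nu+\frac12}$ converge to the minimizer $u^*$.

\begin{definition}
A block $k\in S$ is \emph{settled} if there is a subspace $T_k$ such that $\varphi_k$ is $C^2$ on $u^*_k+T_k$ near
$u_k^*$, and $y_k\in u^*_k+T_k$ and $W_k=T_k$ for all large $\nu$.
\end{definition}

Let $S^*\subset S$ be the set of unsettled blocks, about which we assume nothing. Put $T_k=\R^{N_k}$ for $k\in S^*$
and for $k\notin S$, and define
\[
 T=\prod_kT_k,\qquad U^*=\{v\in T:v_{S^*}=0\}.
\]
Let $\kappa_*$ be the smallest number $\ge1$ with $\|v_{S^*}\|_D^2\le\kappa_*\|v\|_A^2$ for all $v\in T$.

\begin{theorem}\label{thm:asymptotic}
In this situation, assume that \textup{(A3)} holds on $U^*$ for all large $\nu$. Then, for all large $\nu$,
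\[
 e_{\nu+1}\le\Bigl(1+\frac{\mu}{42K\kappa_*^2}\Bigr)^{-1}e_\nu .
\]
\end{theorem}

\begin{proof}
For large $\nu$ we have $U^*\subset W\subset T$. Lemma~\ref{lem:gain} and (A2) give $v\to0$. On a settled block,
$\beta_k(v_k)=\frac12\inner{B_kv_k}{v_k}+o(|v_k|^2)$, which is eventually at most $b_k$ by \eqref{eq:H0}. Then
$\tilde v-v$ vanishes outside $S^*$, and Lemma~\ref{lem:gain} applies with $\tau=\kappa_*$.

Let $e=\Jcal(y)-\Jcal(u^*)$ and $x=u^*-y\in T$, and put $z=x_{S^*}$ and $w=x-z\in U^*$. With
$\zeta=-\Jcal_0'(u^*)\in\partial\varphi(u^*)$,
\[
 e\ge\frac\mu2\|x\|_A^2+\sum_k\bigl[\varphi_k(y_k)-\varphi_k(u^*_k)-\inner{\zeta_k}{y_k-u^*_k}\bigr].
\]
All brackets are nonnegative. On settled blocks they equal $\frac12\inner{B_kw_k}{w_k}+o(|w_k|^2)$. For large
$\nu$ we therefore have $\|z\|_D^2\le2\kappa_*e/\mu$ and
\[
 \inner{Hw}w\le\bigl(\|x\|_A+\|z\|_D\bigr)^2+3e\le11\kappa_*e/\mu .
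\]
By convexity, $-e\ge m(x)=m(w)+m(z)\ge\inner gw+m(z)$. With $t=\mu/(4\kappa_*)$ we estimate
\begin{align*}
 -m(z)&\le-\frac{m(tz)}t\le\frac{\Delta_D(y)}t+\frac t2\|z\|_D^2\le\frac{4\kappa_*}\mu\Delta_D(y)+\frac e4,\\
 -\inner gw&\le\sqrt{11C_3\gamma\kappa_*e/\mu}\le\frac{11\kappa_*}\mu C_3\gamma+\frac e4 .
\end{align*}
Using (A1) and Lemma~\ref{lem:gain}, we conclude that
\[
 e_{\nu+1}\le e\le\frac{\kappa_*}\mu\bigl(8\Delta_D(y)+22C_3\gamma\bigr)
 \le\frac{712\,C_1C_2C_3\,\kappa_*^2}\mu\,(e_\nu-e_{\nu+1}).\qedhere
\]
\end{proof}

\begin{example}
Consider a scalar obstacle problem $v_k\ge\psi_k$ in the setting of Example~\ref{ex:volume}, with the maximal $W$.
Nodes with $u_k^*>\psi_k$ are settled with $T_k=\R$. Nodes with $\partial_k\Jcal_0(u^*)>0$ are settled with
$T_k=\{0\}$, because $g_S\to0$ by (A1). So $S^*$ contains only nodes where strict complementarity fails. Suppose
that each of them is joined to a node of the second kind by a path of at most $\ell$ edges. For $v\in T$ and
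$k\in S^*$, the value $|v_k|^2$ is at most $\ell$ times the sum of the squared differences of $v$ along the path.
Each edge lies on a number of paths that is bounded in terms of $\ell$. Hence $\kappa_*\le C(\ell)$. Given a linear
solver with mesh-independent constants, the asymptotic rate is then mesh-independent, whatever the number of
degenerate nodes.
\end{example}

\section{Linear solvers}
\label{sec:linear}

\subsection{Contractive solvers}

Let $v^{\rm ex}$ minimize $Q$ on $W$, and suppose that $\|v-v^{\rm ex}\|_H\le q\|v^{\rm ex}\|_H$ with $q<1$. Then
$\gamma\ge\frac{1-q^2}2\|v^{\rm ex}\|_H^2$. So (A2) and (A3) hold with
\[
 C_2=\frac8{\mu_0(1-q^2)},\qquad C_3=\frac2{1-q^2},
\]
and (A3) even holds on all of $W$.

Without any contraction, (A2) holds with $C_2=2/\mu_0$ as soon as $\|v\|_H^2\le-\inner gv$. This is true if $v$ is
rescaled to minimize $Q$ along its direction. It is also true for a symmetric cycle of exact subspace
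corrections started from $0$. Indeed, in that case $v=(I-F^*F)v^{\rm ex}$, where $F$ is a product of
$H$-orthogonal projections and $F^*$ is its $H$-adjoint, and $0\le I-F^*F\le I$.

\subsection{Truncated geometric multigrid}

We prove (A3) without estimating the contraction factor of the cycle on $W$. Consider Example~\ref{ex:boundary}
or~\ref{ex:plasticity} on the finest of the uniformly refined meshes $\Tcal_0,\dots,\Tcal_L$, of sizes
$h_l\simeq2^{-l}$. Let $\Gamma$ and the Dirichlet boundary be unions of faces of $\Tcal_0$. Assume that $H_0$ couples
only blocks that share an element, and that on the nodal unknowns it is given by
$\int_\Omega\mathbb C\nabla v:\nabla w$, with a fixed tensor $\mathbb C$ that is constant on each element of $\Tcal_0$.

The spaces $X_{L,i}$ on the finest level are the blocks $W_i$. For $l<L$, let $X_{l,i}$ be the image under $\Pi_W$ of
the span of the nodal basis functions at vertex $i$ of $\Tcal_l$. Starting from $0$, the cycle minimizes $Q$
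successively in all $X_{l,i}$, from fine to coarse; compare \cite[Section~7.1]{GS}. Any steps that do not increase
$Q$ may follow.

\begin{lemma}\label{lem:mg}
This cycle satisfies \textup{(A3)} with a constant that is independent of $L$, $W$, and the matrices $B_k$.
\end{lemma}

\begin{proof}
We adapt the usual subspace correction argument \cite{Xu}. The space $U$ is the finite element space with zero
values on a union of faces of $\Tcal_0$. By the multilevel norm equivalence \cite{BY}, any $w\in U$ is a sum of
finite element functions $w_l\in U$ on $\Tcal_l$ with $\sum_lh_l^{-2}\|w_l\|_{L^2}^2\lesssim\|w\|_{H^1}^2$. The nodal
components $w_{l,i}$ of $w_l$ lie in $U$. They are thus unchanged by $\Pi_W$ and belong to $X_{l,i}$. Let $v_{l,i}$ be
the corrections, and set
\[
 \eta_l^2=\sum_i\|w_{l,i}\|_A^2,\qquad\sigma_l^2=\sum_i\|v_{l,i}\|_A^2 .
\]
Then $\sum_l\eta_l^2\lesssim\|w\|_A^2$. Each correction lowers $Q$ by $\frac12\|v_{l,i}\|_H^2$, so
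$\sum_l\sigma_l^2\le2\gamma/\mu_0$.

Number the pairs $(l,i)$ in the order in which they are visited. Optimality of each correction, together with
$w_a\in U$, gives
\[
 \inner gw=-\sum_{b\le a}\inner{H_0v_b}{w_a}.
\]
By finite overlap, the pairs $(a,b)$ within level $l$ contribute $O(\sigma_l\eta_l)$. The pairs with $b$ on level $L$
and $a$ on a coarser level contribute $O(\sigma_L\|w-w_L\|_A)=O(\sigma_L\|w\|_A)$.

Now let $j<l<L$ and $\phi=\sum_iv_{l,i}$. Whatever the truncation, $v_{l,i}$ is supported in the patch of vertex $i$
and vanishes on the opposite face of each element of that patch. Friedrichs' inequality and finite overlap give
$\|\phi\|_{L^2}\lesssim h_l\sigma_l$ and $\|\nabla\phi\|_{L^2}\lesssim\sigma_l$. As $\mathbb C\nabla w_j$ is constant on each
$E\in\Tcal_j$, integration by parts and the scaled trace inequality yield
\begin{align*}
 |\inner{H_0\phi}{w_j}|
 &\lesssim h_j^{-1/2}\eta_j\Bigl(\sum_{E\in\Tcal_j}\|\phi\|_{L^2(\partial E)}^2\Bigr)^{1/2}\\
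 &\lesssim h_j^{-1/2}\eta_j\bigl(h_j^{-1}\|\phi\|_{L^2}^2+\|\phi\|_{L^2}\|\nabla\phi\|_{L^2}\bigr)^{1/2}
 \lesssim2^{-(l-j)/2}\sigma_l\eta_j .
\end{align*}
Summing all contributions gives $\inner gw^2\lesssim\gamma\|w\|_A^2\lesssim\gamma\inner{Hw}w$.
\end{proof}

Combining this with Theorem~\ref{thm:main}(c) and Chapter~\ref{sec:smoothers} gives rates for the complete
algorithm.

\begin{corollary}
In the setting of Lemma~\ref{lem:mg}, let $\Jcal_0$ be quadratic with Hessian $H_0=A$. Use exact local solvers or those
of Lemma~\ref{lem:model}, any admissible $W$, one symmetric truncated $V$-cycle, and a line search that satisfies
\textup{(A4)}. Then, for every $\nu\ge0$,
\[
 e_{\nu+1}\le(1-ch^{3/2})\,e_\nu\quad\text{in Example~\ref{ex:boundary}},\qquad
 e_{\nu+1}\le(1-c)\,e_\nu\quad\text{in Example~\ref{ex:plasticity}}.
\]
The constant $c>0$ is independent of $h$, the load, the nonsmooth terms, and the initial iterate.
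\end{corollary}

\appendix
\section{Nonsmooth terms on the boundary}

We use two standard estimates on a Lipschitz domain. With $\Omega_t=\{x\in\Omega:\op{dist}(x,\Gamma)<t\}$, they are
\begin{equation}\label{eq:trace}
 \|v\|_{L^2(\Gamma)}^2\lesssim\|v\|_{L^2(\Omega)}\|v\|_{H^1(\Omega)},\qquad
 \|v\|_{L^2(\Omega_t)}^2\lesssim t\,\|v\|_{H^1(\Omega)}^2 .
\end{equation}

\begin{lemma}\label{lem:boundary}
In Example~\ref{ex:boundary} we have $\kappa\simeq h^{-1}$ and $\Theta\simeq h^{-3/2}$ as $h\to0$.
\end{lemma}

\begin{proof}
By scaling, $\|v_S\|_D^2\simeq h^{-1}\|v\|_{L^2(\Gamma)}^2$, so $\kappa\lesssim h^{-1}$. Let $\bar v$ interpolate a fixed smooth
function that satisfies the Dirichlet conditions and has a nonzero trace on $\Gamma$. Then
$\|\bar v\|_A\simeq\|\bar v\|_{L^2(\Gamma)}\simeq1$, which shows $\kappa\gtrsim h^{-1}$.

For the upper bound on $\Theta$, let $t=h^{1/2}$ and $\vartheta=\min\{1,\op{dist}(\cdot,\Gamma)/t\}$. Given $v$, let $w\in U$ be
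the nodal interpolant of $\vartheta v$. It equals $v$ outside $\Omega_{2t}$. Elementwise estimates and \eqref{eq:trace} give
\begin{align*}
 \|w\|_A^2&\lesssim\|v\|_A^2+t^{-2}\|v\|_{L^2(\Omega_{2t})}^2\lesssim t^{-1}\|v\|_A^2,\\
 \|v-w\|_D^2&\lesssim h^{-2}\|v\|_{L^2(\Omega_{2t})}^2\lesssim h^{-2}t\,\|v\|_A^2 .
\end{align*}
Thus $\Theta\lesssim h^{-1}t^{-1}+h^{-2}t=2h^{-3/2}$.

For the lower bound, write $\bar v=w+z$ with any $w\in U$, and put $Y=\kappa\|w\|_A^2+\|z\|_D^2$. Then
$Y\ge\|\bar v_S\|_D^2\gtrsim h^{-1}$. Consequently
\[
 \|z\|_{L^2(\Omega)}\lesssim hY^{1/2},\qquad\|z\|_{H^1(\Omega)}\lesssim1+(hY)^{1/2}\lesssim(hY)^{1/2}.
\]
Since $z=\bar v$ on $\Gamma$, the first estimate in \eqref{eq:trace} gives $1\lesssim h^{3/2}Y$.
\end{proof}

\end{document}
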